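# EXACT CONVERGENCE CRITERIA AND A CRITICAL COEFFICIENT FOR A GENERAL COMPOSITE EXPLICIT SCHEME

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the general composite explicit scheme of Latif, Alofi, Al-Mazrooei and Yao converges, for a prescribed system of variational inequalities and a prescribed vanishing, nonsummable control sequence. The system is solvable and is given by two inverse-strongly monotone mappings in a real Hilbert space. Its step parameters lie in the usual range and are constant up to errors that are negligible relative to the control. Strong convergence is shown to be equivalent to an energy inequality along Picard orbits. The constant in this inequality is exact: for each $\gamma_*\in(1,2)$ we construct an infinite-dimensional system and a control sequence for which the scheme with $A=\bar\gamma I$ converges if and only if $\bar\gamma\le\gamma_*$. No such threshold exists in finite dimensions. If the feasible set is separable and convergence is required for every choice of origin, the admissible control sequences are those of a single unitary operator. If one step is below its upper bound and the other mapping is the gradient of a smooth convex function on the whole space, only the imbalance between the even and odd controls matters.

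**Key Words and Phrases:** General composite iterative method, system of variational inequalities, Halpern iteration, control condition, spectral measure, nonexpansive mapping.

**2020 Mathematics Subject Classification:** 47H09, 47J25, 47J20, 47A35.

## 1. Introduction

Throughout, $H$ denotes a real Hilbert space and $P_C$ the metric projection onto a nonempty closed convex set $C\subset H$. For $j=1,2$, let $F_j:C\to H$ be $\zeta_j$-inverse-strongly monotone and let $0<\nu_j\le2\zeta_j$. The general system of variational inequalities (GSVI) of Ceng, Wang and Yao [6] asks for $(x^*,y^*)\in C\times C$ with

$$\begin{cases}\langle\nu_1F_1y^*+x^*-y^*,x-x^*\rangle\ge0,&\forall x\in C,\\ \langle\nu_2F_2x^*+y^*-x^*,x-y^*\rangle\ge0,&\forall x\in C.\end{cases}\tag{1.1}$$

The first components of its solutions form the fixed point set $\Xi$ of the nonexpansive mapping $G=P_C(I-\nu_1F_1)P_C(I-\nu_2F_2)$.

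Following the composite methods of [5] and [9], Latif, Alofi, Al-Mazrooei and Yao [10] studied the scheme

$$\begin{cases}y_n=\alpha_n\gamma Vx_n+(I-\alpha_n\mu F)G_nx_n,\\ x_{n+1}=P_C[(I-\beta_nA)G_nx_n+\beta_ny_n].\end{cases}\tag{1.2}$$

Here $A$ is $\bar\gamma$-strongly positive with $\bar\gamma\in(1,2)$, and $G_n$ is $G$ with parameters $\nu_{j,n}\to\nu_j$. The controls satisfy

$$\alpha_n\to0,\qquad\beta_n\to0,\qquad\sum_n\beta_n=\infty.\tag{1.3}$$

Theorem 3.3 of [10] asserts strong convergence to the point $\tilde x\in\Xi$ with $\langle(A-I)\tilde x,p-\tilde x\rangle\ge0$ for all $p\in\Xi$, provided that $x_{n+1}-x_n\rightharpoonup0$. This proviso concerns the output of the scheme. We ask what it means for the data.

The question arises already for Halpern's iteration [8], a special case of (1.2). Suzuki [13] showed that (1.3) alone does not ensure convergence. The standard remedies restrict either the controls or the mapping. Conditions on $\beta_{n+1}-\beta_n$ appear in [15], [16] and [10, Remark 3.1]. Averaged and strongly nonexpansive mappings are treated in [7], [12] and [11]. We know of no published criterion that is necessary and sufficient when an arbitrary mapping and an arbitrary control sequence are both prescribed.

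In this paper, we give such criteria, assuming (1.3), $\Xi\ne\emptyset$ and $\nu_{j,n}-\nu_j=o(\beta_n)$. Theorem 3.1 characterizes convergence by an energy inequality for the orbits of $G$. Theorem 3.2 is our main example. In it, convergence stops at a prescribed value of $\bar\gamma$ inside $(1,2)$, although $G$, $\{\beta_n\}$ and $\tilde x$ stay fixed. In particular, a convergent Halpern iteration can be destroyed by multiplying its controls by any constant greater than one. Corollary 3.1 shows that this is impossible in finite dimensions.

Theorem 3.3 shows that the effect also disappears if convergence is required for every choice of origin. For separable $C$, the condition is then that of a unitary operator determined by $G$. Theorem 3.4 gives an explicit threshold when one step is below its upper bound and the other mapping is a convex gradient on $H$.

## 2. Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence. If $T=P_C$, or if $T=I-\nu_jF_j$ with $\nu_j<2\zeta_j$, there is a constant $K$ such that

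$$\|(Tx-Ty)-(x-y)\|^2\le K\big(\|x-y\|^2-\|Tx-Ty\|^2\big).\tag{2.1}$$

Proximity operators satisfy (2.1) with $K=1$. For these facts and the demiclosedness principle, see [2].

**Lemma 2.1.** *If $\psi:H\to\mathbf R$ has a nonexpansive gradient $\Gamma$, then*
$$\tfrac12\langle\Gamma x+\Gamma y,x-y\rangle\le\psi(x)-\psi(y)+\tfrac14\big(\|x-y\|^2-\|\Gamma x-\Gamma y\|^2\big).$$

*Proof.* The function $\phi=\psi+\frac12\|\cdot\|^2$ is convex with $2$-Lipschitz gradient. By [2, Theorem 18.15],
$$\phi(x)-\phi(y)-\langle\nabla\phi(y),x-y\rangle\ge\tfrac14\|\nabla\phi(x)-\nabla\phi(y)\|^2.$$
Expanding gives the claim. □

Let $\{\beta_n\}\subset(0,1]$ satisfy (1.3). A *window* is an interval of integers $\mathcal I=[a,b)$ whose mass $\beta(\mathcal I)=\sum_{n\in\mathcal I}\beta_n$ is at most $1$. Limits over windows are taken as $a\to\infty$, uniformly in $b$. On the unit circle $\mathbf T$ we put
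$$\Lambda_{\mathcal I}(z)=\sum_{n\in\mathcal I}\beta_nz^{n-a},\qquad\text{so that }|\Lambda_{\mathcal I}|\le1.$$

**Remark 2.1.** Let $\{s_j\}$ be bounded. If $\sum_{n\in\mathcal I}\beta_ns_{n-a+k}\rightharpoonup0$ holds for one integer $k$, it holds for all smaller ones. Indeed, deleting a fixed number of initial terms of the window changes the sum by $o(1)$. The same applies to upper bounds on the upper limits of real sums.

The next lemma uses the argument behind the Blum–Hanson theorem [3], [1].

**Lemma 2.2.** *Let $\vartheta$ be a complex measure on $\mathbf T$ such that $\int\Lambda_{\mathcal I}\,z^k(z-1)\,d\vartheta\to0$ for every $k\in\mathbf Z$. Then $\int|\Lambda_{\mathcal I}|^2d\tau\to0$ for every finite positive measure $\tau\ll|\vartheta|$ with $\tau(\{1\})=0$.*

*Proof.* The measure $\tau$ has an integrable density with respect to $(z-1)\vartheta$. Approximating it in $L^1$ by trigonometric polynomials gives $\int\Lambda_{\mathcal I}\,d\tau\to0$. Now integrate the inequality
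$$|\Lambda_{\mathcal I}|^2\le2\operatorname{Re}\sum_{n\in\mathcal I}\beta_n\Lambda_{[n,b)}.\qquad\square$$

## 3. Main results

The following hypotheses are in force in this section:

- $F_j$, $\nu_j$ and $G$ are as in Section 1, and $\Xi\ne\emptyset$;
- $A$ is bounded and linear, and $\langle Ax,x\rangle\ge\bar\gamma\|x\|^2$ with $\bar\gamma>1$; we put $B=A-I$ and $\kappa=\bar\gamma-1$;
- $V,F:C\to H$ are Lipschitzian, $\gamma,\mu$ are constants, and $x_0\in C$;
- $\{\alpha_n\}\subset[0,1]$ and $\{\beta_n\}\subset(0,1]$ satisfy (1.3), and $\nu_{j,n}-\nu_j=o(\beta_n)$.

The last requirement includes constant step parameters. We impose it because the identity $\operatorname{Fix}(G_n)=\operatorname{Fix}(G)$ used in [10] can fail. For $C=\mathbf R$, $F_1x=x$ and $F_2\equiv1$, the fixed point of $G$ is $-(1-\nu_1)\nu_2/\nu_1$.

Scheme (1.2) depends on the position of the origin. If the origin is moved to a *centre* $u\in H$, its second line becomes

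$$x_{n+1}=P_C[(I-\beta_nA)G_nx_n+\beta_ny_n+\beta_nBu].\tag{3.1}$$

Thus (1.2) is the case $u=0$. Since $B$ is Lipschitzian and strongly monotone, exactly one $\tilde x\in\Xi$ satisfies

$$\langle h,p-\tilde x\rangle\le0\quad\forall p\in\Xi,\qquad\text{where }h:=B(u-\tilde x).\tag{3.2}$$

We say that *the scheme converges* if $x_n\to\tilde x$. In proofs with a fixed centre, we use coordinates in which $\tilde x=0$.

**Proposition 3.1.** *The sequence $\{x_n\}$ is bounded. There are vectors $r_n$ with $r_n-h+B(x_{n+1}-\tilde x)\to0$ such that*

$$\|x_{n+1}-Gv\|^2\le\|x_n-v\|^2+2\beta_n\langle r_n,x_{n+1}-Gv\rangle,\quad\forall v\in C.\tag{3.3}$$

*Proof.* Let $\tilde x=0$. All the mappings are Lipschitzian, and $\|G_nx-Gx\|\le o(\beta_n)(1+\|x\|)$. Hence
$$x_{n+1}=P_C(Gx_n+\beta_nr_n),\qquad r_n=h-BGx_n+e_n,\qquad\|e_n\|\le o(1)(1+\|x_n\|).$$
For large $n$ we have $\|I-\beta_nB\|\le1-\kappa\beta_n/2$, and so
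$$\|x_{n+1}\|\le(1-\kappa\beta_n/4)\|x_n\|+\beta_n(\|h\|+1).$$
Therefore $\{x_n\}$ is bounded, $e_n\to0$ and $x_{n+1}-Gx_n\to0$. This gives the assertion about $r_n$. The characterization of $P_C$ yields
$$\|x_{n+1}-Gv\|^2\le\langle Gx_n-Gv,x_{n+1}-Gv\rangle+\beta_n\langle r_n,x_{n+1}-Gv\rangle.$$
The first term on the right is at most $\frac12\|x_n-v\|^2+\frac12\|x_{n+1}-Gv\|^2$, and (3.3) follows. □

For a window $\mathcal I=[a,b)$ and $v\in C$, define
$$\Delta(\mathcal I,v)=2\sum_{n\in\mathcal I}\beta_n\langle h,G^{n-a+1}v-\tilde x\rangle-\Big(\|v-\tilde x\|^2-\|G^{b-a}v-\tilde x\|^2\Big).$$
The sum is the work of the forces $\beta_nh$ along an orbit of $G$. The bracket is the energy lost by that orbit, and it is nonnegative. Condition (3.4) below is thus a dissipation inequality in the spirit of Willems [14].

**Theorem 3.1.** *The scheme converges if and only if, for some (equivalently, every) $R>0$,*

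$$\limsup_{\mathcal I}\ \sup\{\Delta(\mathcal I,v):v\in C,\ \|v-\tilde x\|\le R\}\le0.\tag{3.4}$$

*Proof.* Let $\tilde x=0$ and write $v_n=G^{n-a}v$. Summing (3.3) gives

$$\|x_b-v_b\|^2\le\|x_a-v\|^2+2\sum_{n\in\mathcal I}\beta_n\langle r_n,x_{n+1}-v_{n+1}\rangle.\tag{3.5}$$

If $x_n\to0$, then $r_n\to h$, and (3.5) gives (3.4) for every $R$.

Conversely, assume (3.4) for one $R$. Let $M>0$ bound $\|x_n\|$, $\|r_n\|$ and $\|h\|$, and choose $t\in(0,1)$ with $tM\le R$. For a window starting at $a$, take $v=tx_a\in C$ and put $d_n=v_n-tx_n$. Then $d_a=0$, $\|d_n\|\le2M$, and
$$\frac{\|x_n-v_n\|^2}{1-t}+\frac{\|v_n\|^2}{t}=\|x_n\|^2+\frac{\|d_n\|^2}{t(1-t)}.$$
By (3.4),
$$\|v_b\|^2\le\|v\|^2-2\sum_{n\in\mathcal I}\beta_n\langle h,v_{n+1}\rangle+o(1).$$
Divide this by $t$, divide (3.5) by $1-t$, and add. The coefficient of $2\beta_n$ in the result is
$$\langle r_n-h,x_{n+1}\rangle-\Big\langle\frac{r_n}{1-t}+\frac ht,\ d_{n+1}\Big\rangle.$$
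With $K=M/(t(1-t))$, Proposition 3.1 therefore gives

$$\|x_b\|^2+4\|d_b\|^2\le\|x_a\|^2+2\sum_{n\in\mathcal I}\beta_n\big(K\|d_{n+1}\|-\kappa\|x_{n+1}\|^2\big)+o(1).\tag{3.6}$$

Fix $\delta>0$ and set $\eta=\kappa\delta^2/(2K)$. Let $b(a)$ be the first $b>a$ for which $\beta([a,b))\ge1/2$ or $\|d_b\|\ge\eta$. For large $a$, the interval $[a,b(a))$ is a window.

Suppose that $a<b\le b(a)$ and that $\|x_n\|>\delta$ for $a<n\le b$. The term $2\beta_{b-1}K\|d_b\|$ is $o(1)$, so (3.6) yields

$$\|x_b\|^2\le\|x_a\|^2-\kappa\delta^2\beta([a,b))-4\|d_b\|^2+o(1).\tag{3.7}$$

For $b=b(a)$ and large $a$, the squared norm thus drops by at least $\frac12\min\{\kappa\delta^2/2,4\eta^2\}$. Consequently $\|x_n\|\le\delta$ infinitely often.

Given a large $N$, let $a$ be the last index up to $N$ with $\|x_a\|\le\delta$. Divide $[a,N)$ into successive intervals $[a',b(a'))$ and at most one shorter final interval. By (3.7), the former decrease the squared norm, and the last increases it by at most $o(1)$. Hence $\limsup\|x_N\|\le\delta$, and $\delta$ was arbitrary. □

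In particular, convergence depends on $A$ only through $\tilde x$ and $h$.

**Corollary 3.1.** *If the scheme converges, then*

$$\limsup_{\mathcal I}\sum_{n\in\mathcal I}\beta_n\langle h,G^{n-a}v-\tilde x\rangle\le0,\quad\forall v\in C.\tag{3.8}$$

*The converse holds if bounded subsets of $C$ are relatively compact. In that case, convergence with $A=\bar\gamma I$ and a fixed centre does not depend on $\bar\gamma>1$.*

*Proof.* The total energy lost by the orbit of $G^kv$ tends to $0$ as $k\to\infty$. Applying (3.4) to $G^kv$ and using Remark 2.1 gives (3.8).

Conversely, the sums in (3.8) are $\|h\|$-Lipschitzian in $v$. Under the compactness assumption, (3.8) therefore holds uniformly on bounded sets, which implies (3.4). For $A=\bar\gamma I$, the point $\tilde x=P_\Xi u$ is independent of $\bar\gamma$, and changing $\bar\gamma$ multiplies $h$ by a positive number. This does not affect (3.8). □

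We now show that the last conclusion fails in infinite dimensions.

**Theorem 3.2.** *Let $\gamma_*\in(1,2)$. There exist a solvable GSVI (1.1) on a separable Hilbert space, with $C=H$, and a sequence $\{\beta_n\}$ as in (1.3), such that scheme (1.2) with $A=\bar\gamma I$, $\bar\gamma>1$, converges if and only if $\bar\gamma\le\gamma_*$.*

*Proof.* We proceed in three steps.

**Step 1. Construction.** Equip $\Omega=\{0,1\}^{\mathbf N}$ with the fair coin measure. Let $H=\mathbf R\oplus L^2(\Omega;\mathbf C)$, regarded as a real Hilbert space. For $j\ge1$ put $Q_j=4^{j^2}$ and $\varepsilon_j=2^{-j}/Q_j$, and let $P_j$ be multiplication by $\mathbf 1_{\{\omega_j=0\}}$. Define
$$U(c,w)=\Big(c,\ e^{i\pi\sum_l\omega_l/Q_l}\,w\Big),\qquad\Phi(c,w)=\sum_j\varepsilon_j\big(\|P_jw\|-c\big)_+.$$
The operator $U$ is a standard rigid isometry from ergodic theory. The function $\Phi$ is convex, continuous, nonnegative and $U$-invariant. Its proximity operator $J$ therefore commutes with $U$, and $J0=0$.

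Set $T=UJ$. If $Tz=z$, then $\|Jz\|=\|z\|$, so $Jz=z$ by (2.1), and then $Uz=z$. The phase defining $U$ lies in $(0,\pi)$ almost surely. It follows that $\operatorname{Fix}(T)=[0,\infty)\times\{0\}$.

Put $h_0=(-1,\sqrt2\,\mathbf 1)$ and $\tilde x=-h_0/(\gamma_*-1)$, and take
$$F_1x=(I-U)(x-\tilde x),\qquad F_2x=(I-J)(x-\tilde x),\qquad\nu_1=\nu_2=1.$$
These mappings are inverse-strongly monotone with $\zeta_1=1/2$ and $\zeta_2=1$, and $Gx=\tilde x+T(x-\tilde x)$. For $u=0$, the point $\tilde x$ satisfies (3.2) with
$$h=th_0,\qquad t=\frac{\bar\gamma-1}{\gamma_*-1}.$$

Let $\beta_n=2^{-j}$ if $n+1=kQ_j$ with $1\le k\le2^j$. We call these indices the $j$th *group*; their total mass is $1$. At all other indices let $\beta_n=2^{-n}$. These other indices contribute $o(1)$ to the sums below.

The functions $\varphi_j=\sqrt2\,\mathbf 1_{\{\omega_j=0\}}$ and $\chi_j=\sqrt2\,\mathbf 1_{\{\omega_j=1\}}$ are orthogonal unit vectors. The ratio $Q_j/Q_l$ is even for $l<j$, and $2^j\sum_{l>j}Q_j/Q_l=O(8^{-j})$. Hence

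$$U^{-kQ_j}h_0=(-1,\varphi_j)+(-1)^k(0,\chi_j)+O(8^{-j}),\qquad1\le k\le2^j.\tag{3.9}$$

Every orbit segment of $T$ has the form $v_n=U^nz_n$ with $z_{n+1}=Jz_n$. Writing
$$S=\sum_{n\in\mathcal I}\beta_n\langle U^{-n-1}h_0,z_{n+1}\rangle,\qquad D=\|z_a\|^2-\|z_b\|^2,$$
we have $\Delta=2tS-D$.

**Step 2. Convergence for $t\le1$.** By Theorem 3.1 it suffices to prove $2S\le D+o(1)$, uniformly for $\|z_a\|\le1$. Both $S$ and $D$ are additive when a window is split, and a window meets at most two groups. So we may assume that it meets only the $j$th group. Then $j\to\infty$ as $a\to\infty$.

Since $z_n-z_{n+1}\in\partial\Phi(z_{n+1})$ and $\Phi(0)=0$,

$$2\Phi(z_{n+1})\le\|z_n\|^2-\|z_{n+1}\|^2,\qquad\|z_n-z_{n+1}\|^2\le\Phi(z_n)-\Phi(z_{n+1}).\tag{3.10}$$

Let $kQ_j-1$, for $k_0\le k\le k_1$, be the indices of the group that lie in $\mathcal I$. Put $\xi_k=z_{kQ_j}$, and put $D_k=\|\xi_{k-1}\|^2-\|\xi_k\|^2$ for $k>k_0$. By (3.10), the sequence $\Phi(z_n)$ is nonincreasing, and
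$$2Q_j\Phi(\xi_k)\le D_k\quad(k_0<k\le k_1),\qquad\|\xi_{k+1}-\xi_k\|^2\le Q_j\Phi(\xi_k)\quad(k_0<k<k_1).$$
As $\sum D_k\le D\le1$, the Cauchy–Schwarz inequality gives $\sum_{k_0<k<k_1}\|\xi_{k+1}-\xi_k\|\le2^{j/2}$. Pairing consecutive terms, we find that the alternating part of (3.9) contributes at most $2^{-j}(2+2^{j/2})=o(1)$ to $S$.

For the constant part, observe that
$$\langle(-1,\varphi_j),(c,w)\rangle\le\|P_jw\|-c\le\Phi(c,w)/\varepsilon_j.$$
Since $2^{-j}/\varepsilon_j=Q_j$, we conclude that
$$2S\le\sum_{k_0<k\le k_1}2Q_j\Phi(\xi_k)+o(1)\le D+o(1).$$

**Step 3. Failure for $t>1$.** For $j\ge4$ take $a=Q_j$ and $b=a+2^{j-4}Q_j$. This interval has mass $1/16+o(1)$. For $a\le n\le b$ define
$$z_n=\big(1+s_n,\ (\tfrac54-s_n)\varphi_j\big),\qquad s_n=(n-a)\varepsilon_j\in[0,\tfrac1{16}].$$
By independence, $\|P_l\varphi_j\|=1/\sqrt2$ for $l\ne j$. Since $5/(4\sqrt2)<1$, all terms of $\Phi$ with $l\ne j$ vanish in a common neighbourhood of $z_n$. The $j$th term is positive there, because $1/4-2s_n\ge1/8$. Thus $\nabla\Phi(z_n)=\varepsilon_j(-1,\varphi_j)$, and $z_{n+1}=Jz_n$ for $a\le n<b$.

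Direct calculation gives $\|z_a\|<2$ and $D=3/128$. By (3.9),
$$S\to\int_0^{1/16}\Big(\frac14-2s\Big)ds=\frac3{256}.$$
Hence $\Delta\to3(t-1)/128>0$, and (3.4) fails for $R=2$. □

**Remark 3.1.** With $\alpha_n=0$ and $G_n=G$, the example is Halpern's iteration with anchor $0$ and controls $(\bar\gamma-1)\beta_n$. So no condition that is invariant under positive rescaling of the controls can characterize convergence for a given mapping and anchor. The example also shows that the factor $2$ in $\Delta$ cannot be changed, that the energy term cannot be deleted, and that (3.8) is not sufficient in general.

The remaining theorems rest on the following consequence of Theorem 3.1. For a window $\mathcal I$, write $\lambda_n=\beta_n/\beta(\mathcal I)$.

**Lemma 3.1.** *Let $\tilde x=0$ and suppose that the scheme does not converge. There are $\varepsilon>0$ and a separable closed subspace $H_1$ with the following property. For every countable set $P\subset C$ containing $0$, there are windows $\mathcal I=\mathcal I_{l,m}=[a,b)$, for $l,m\ge1$, each with an orbit $v_{n+1}=Gv_n$ $(n\ge a)$ in the unit ball of $H_1$, such that:*

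*(i) for each $l$, we have $\inf_m\beta(\mathcal I)>0$, and $a\to\infty$ as $m\to\infty$;*

*(ii) $\sum_{n\in\mathcal I}\lambda_n\langle h,v_n\rangle\ge\varepsilon$;*

*(iii) for each $p\in P$ and $j\ge1$, the oscillations of $\|v_n-G^np\|$ and $\|v_n-v_{n+j}\|$ on $\mathcal I$ tend to $0$ as $l\to\infty$, uniformly in $m$.*

*Proof.* Condition (3.4) fails for $R=1$. So there are $\varepsilon>0$, windows $\mathcal I_m$ moving to infinity, and orbits in the unit ball with $\sum_{\mathcal I_m}\beta_n\langle h,v_n\rangle\ge2\varepsilon$. Let $H_1$ be the closed span of these orbits.

Enumerate the quantities in (iii). Each is nonincreasing in $n$ and bounded independently of $m$. Hence $\mathcal I_m$ splits into at most $L_l$ intervals on each of which the first $l$ quantities oscillate by at most $1/l$, where $L_l$ does not depend on $m$. On one of these intervals,
$$\sum\beta_n\big(\langle h,v_n\rangle-\varepsilon\big)\ge\varepsilon/L_l.$$
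Choose it as $\mathcal I_{l,m}$. Its mass is at least $\varepsilon/(L_l\|h\|)$. □

When using this lemma, we fix a free ultrafilter on $\mathbf N$. We write $\operatorname{Lim}$ for the iterated limit along it, first in $m$ and then in $l$; for vectors the limits are weak. By (i), $\max\lambda_n\to0$ as $m\to\infty$. Thus any fixed number of terms may be ignored in a weighted mean.

**Theorem 3.3.** *For given $G$ and $\{\beta_n\}$, the following are equivalent:*

*(a) the scheme (3.1) converges for every centre $u\in H$;*

*(b) for every $v\in C$, $\ \sum_{n\in\mathcal I}\beta_n(G^{n-a+1}v-G^{n-a}v)\rightharpoonup0$.*

*If $C$ is separable, there is a finite positive measure $\sigma_G$ on $\mathbf T\setminus\{1\}$, depending only on $G$, such that both are equivalent to*

*(c) $\int|\Lambda_{\mathcal I}|^2d\sigma_G\to0$.*

*In that case $G$ satisfies (b) for exactly the same control sequences as multiplication by $z$ on $L^2(\sigma_G)$.*

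*Proof.* Let $\mathcal A$ be the family of sequences $g=\{g_k\}_{k\in\mathbf Z}\subset C$ with two properties:

- $\sup_{j\ge0}\|G^jg_k-g_{k+j}\|\to0$ as $k\to+\infty$, so that $g$ is an almost-orbit in the sense of Bruck [4];
- $g_k=W(z^k)$ for some finite positive measure $\sigma$ on $\mathbf T$ and some bounded linear map $W$ from $L^2(\sigma)$ into the complexification of $H$.

This family is invariant under shifts. For $g\in\mathcal A$ and $w\in H$, the measure $\vartheta_{g,w}=\overline{W^*w}\,\sigma$ satisfies $\int z^kd\vartheta_{g,w}=\langle g_k,w\rangle$. Consider the condition

$$\sum_{n\in\mathcal I}\beta_n(g_{n-a+k+1}-g_{n-a+k})\rightharpoonup0,\quad\forall g\in\mathcal A,\ k\in\mathbf Z.\tag{3.11}$$

It says that every $\vartheta_{g,w}$ satisfies the hypothesis of Lemma 2.2. The almost-orbit property and Remark 2.1 show that (b) implies (3.11).

**Step 1. (a) implies (b).** Suppose that (b) fails at $v$. Then there are windows moving to infinity, with masses bounded below, along which
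$$\sum\lambda_nG^{n-a}v\rightharpoonup w,\qquad\sum\lambda_nG^{n-a+1}v\rightharpoonup w',\qquad w\ne w'.$$
Put $p=P_\Xi w$. The centre $u=p+B^{-1}(w-p)$ has $\tilde x=p$ and $h=w-p$. So (3.8) gives $\|w-p\|^2\le0$, that is, $w\in\Xi$. Likewise $w'\in\Xi$.

The distances from $G^kv$ to $w$ and to $w'$ converge, and hence so does $\langle G^kv,w-w'\rangle$. Its limit equals both $\langle w,w-w'\rangle$ and $\langle w',w-w'\rangle$. This contradicts $w\ne w'$.

**Step 2. Failure of (a) produces a member of $\mathcal A$.** Suppose that the scheme fails to converge for some centre, and let $\tilde x=0$. Apply Lemma 3.1 with $P$ dense in $\Xi\cap H_1$. Set $v_n=0$ for $n<a$, and define
$$g_k=\operatorname{Lim}\sum_{n\in\mathcal I}\lambda_nv_{n+k}\in C\cap H_1.$$
Then $\langle h,g_0\rangle\ge\varepsilon$.

For $w\in C$, expand and average the inequality $\|v_{n+k+j}-G^jw\|^2\le\|v_{n+k}-w\|^2$. By (iii) with $p=0$, we obtain

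$$\|G^jw\|^2-2\langle g_{k+j},G^jw\rangle\le\|w\|^2-2\langle g_k,w\rangle.\tag{3.12}$$

Taking $w=g_k$ gives $\|G^jg_k-g_{k+j}\|^2\le\|g_{k+j}\|^2-\|g_k\|^2$. Thus $\|g_k\|$ is nondecreasing with a limit $\ell\le1$, and

$$\sup_{j\ge0}\|G^jg_k-g_{k+j}\|\le\delta_k:=(\ell^2-\|g_k\|^2)^{1/2}\to0.\tag{3.13}$$

By (iii) and polarization, the positive semidefinite kernel $\operatorname{Lim}\sum\lambda_n\langle v_{n+k},v_{n+k'}\rangle$ depends only on $|k-k'|$. By Herglotz's theorem it equals $\int z^{k-k'}d\sigma$ for a finite positive measure $\sigma$. Convexity and weak lower semicontinuity of the squared norm give
$$\Big\|\sum c_kg_k\Big\|^2\le\int\Big|\sum c_kz^k\Big|^2d\sigma$$
for all finite sums. So $z^k\mapsto g_k$ extends to a linear map $W$ of norm at most $1$, and $g\in\mathcal A$.

The Cesàro means of $g_0,g_1,\dots$ converge strongly to $q:=W\mathbf 1_{\{1\}}\in C\cap H_1$. Averaging (3.12) over $k$, with $j=1$ and $w=q$, gives $\|Gq-q\|^2\le0$. Hence $q$ lies in the closure of $P$. By (iii), the oscillation of $\langle v_n,q\rangle$ on $\mathcal I$ vanishes in the limit. With $N=b-1$, it follows that $\langle g_k,q\rangle=\operatorname{Lim}\langle v_N,q\rangle$ for all $k$. Averaging over $k$ yields

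$$\langle g_0,q\rangle=\operatorname{Lim}\langle v_N,q\rangle=\|q\|^2.\tag{3.14}$$

**Step 3. (3.11) implies (a).** Assume (3.11) in the situation of Step 2. Put
$$E=\bigcup_{k\in\mathbf Z}E_k,\qquad E_k=\{z\ne1:(W^*g_k)(z)\ne0\}.$$
Lemma 2.2 applies to $\vartheta_{g,g_k}$ and $\tau=\sigma|_{E_k}$. Since $\sigma$ is finite and $|\Lambda_{\mathcal I}|\le1$, we get $\int_E|\Lambda_{\mathcal I}|^2d\sigma\to0$.

The vectors $g_k$ span a dense subspace of the range of $W$. Therefore $W$ annihilates every function that vanishes on $E\cup\{1\}$. For each fixed $l$, property (i) now gives

$$\Big\|\sum_{n\in\mathcal I}\lambda_ng_{N-n}-q\Big\|^2\le\frac1{\beta(\mathcal I)^2}\int_E|\Lambda_{\mathcal I}|^2d\sigma\to0\quad(m\to\infty).\tag{3.15}$$

Fix $k\ge0$. For $n\in\mathcal I$ with $n+k\le N$, nonexpansivity and (3.13) give
$$\|v_N-g_{N-n}\|\le\|v_{n+k}-g_k\|+\delta_k.$$
Squaring and using $\|g_{N-n}\|\ge\|g_k\|$, we obtain
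$$2\langle v_{n+k},g_k\rangle\le2\langle v_N,g_{N-n}\rangle+\|v_{n+k}\|^2-\|v_N\|^2+5\delta_k.$$
Average with the weights $\lambda_n$ and apply $\operatorname{Lim}$. By (iii), (3.14) and (3.15), the result is $2\|g_k\|^2\le2\|q\|^2+5\delta_k$. Letting $k\to\infty$ gives $\ell\le\|q\|$.

Now (3.14) yields $\|g_0-q\|^2=\|g_0\|^2-\|q\|^2\le0$. Thus $g_0\in\Xi$, and $\langle h,g_0\rangle\ge\varepsilon$ contradicts (3.2). So (a), (b) and (3.11) are equivalent.

**Step 4. The measure $\sigma_G$.** Let $\{c_i\}$ be dense in $C$. For each pair of positive integers $(i,l)$, select one $g\in\mathcal A$ with $\sup_{j\ge0}\|g_j-G^jc_i\|\le1/l$, if there is one. Consider the countably many measures $|\vartheta_{g,w}|$, restricted to $\mathbf T\setminus\{1\}$, with $g$ selected and $w\in\{c_i\}$. Let $\sigma_G$ be their sum, with positive weights small enough to make it finite. This construction does not involve the controls.

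By Lemma 2.2, (3.11) implies (c). Conversely, (c) and the Cauchy–Schwarz inequality give (3.11) for the selected sequences. Let $g\in\mathcal A$ and $l$ be arbitrary. For all large $k$, the tail $\{g_{k+j}\}_{j\ge0}$ is uniformly within $1/l$ of the orbit of some $c_i$. It is therefore uniformly within $2/l$ of a selected sequence. Remark 2.1 now gives (3.11) for $g$.

Finally, consider multiplication by $z$ on $L^2(\sigma_G)$. For this operator, (b) implies (c) by Lemma 2.2. Conversely, (c) implies (b), because $\Lambda_{\mathcal I}$ is then bounded and tends to $0$ in measure. □

**Remark 3.2.** Condition (b) contains both familiar types of sufficient condition. It holds if $G$ is averaged or strongly nonexpansive, since then $G^{k+1}v-G^kv\to0$. By summation by parts, it also holds if $\sum_{n\in\mathcal I}|\beta_{n+1}-\beta_n|\to0$, which follows from each of (C3)–(C5) in [10].

For our last result, define the *parity imbalance* $\rho\in[0,1]$ of $\{\beta_n\}$ as the least number for which
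$$\limsup_{\mathcal I}\Big(\Big|\sum_{n\in\mathcal I}(-1)^n\beta_n\Big|-\rho\,\beta(\mathcal I)\Big)\le0.$$

**Theorem 3.4.** *Let $\{i,j\}=\{1,2\}$. Suppose that $\nu_j<2\zeta_j$ and that $F_i=\nabla f|_C$, where $f:H\to\mathbf R$ is convex with $1/\zeta_i$-Lipschitz gradient. The value $\nu_i=2\zeta_i$ is allowed. Then the scheme converges if and only if*

$$(1+\rho)\langle h,w-\tilde x\rangle+(1-\rho)\langle h,Gw-\tilde x\rangle\le0,\quad\forall w\in\operatorname{Fix}(G^2).\tag{3.16}$$

*Proof.* Let $\tilde x=0$. If the scheme converges and $G^2w=w$, then (3.8), applied to $w$ and to $Gw$, gives
$$\limsup_{\mathcal I}\Big(\beta(\mathcal I)\langle h,w+Gw\rangle+\Big|\sum_{n\in\mathcal I}(-1)^n\beta_n\Big|\,|\langle h,w-Gw\rangle|\Big)\le0.$$
By the minimality of $\rho$, this implies $\langle h,w+Gw\rangle+\rho|\langle h,w-Gw\rangle|\le0$. (If $\langle h,w-Gw\rangle=0$, use windows of mass at least $1/2$.) So (3.16) holds.

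Conversely, assume (3.16) and suppose that the scheme does not converge. Apply Lemma 3.1 with a countable $G$-invariant set $P\subset\operatorname{Fix}(G^2)$ that contains $0$ and a dense subset of $\operatorname{Fix}(G^2)\cap H_1$.

The mapping $G$ is a composition of $T=I-\nu_i\nabla f$ and three mappings satisfying (2.1). Let $p$ be the point at which $T$ is evaluated when $G$ is applied to $0$, and put $\Gamma v=T(p+v)-Tp$. By [2, Theorem 18.15], $\nabla f$ is $\zeta_i$-inverse-strongly monotone on $H$. So $\Gamma$ is a nonexpansive gradient. Applying (2.1) to the other three factors gives
$$\|Gv-\Gamma v\|\le K'\big(\|v\|^2-\|Gv\|^2\big)^{1/2},\quad\forall v\in C,$$
with a constant $K'$. By (iii), $\Gamma v_a-v_{a+1}$ and $\Gamma v_{a+1}-v_{a+2}$ vanish in norm under $\operatorname{Lim}$.

Add the inequalities of Lemma 2.1 for the pairs $(v_a,0)$, $(v_{a+1},v_a)$ and $(0,v_{a+1})$. The function values cancel, and the other terms on the right vanish in the limit by (iii). The left side is $\frac12(\langle\Gamma v_a,v_{a+1}\rangle-\langle\Gamma v_{a+1},v_a\rangle)$. Hence
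$$\operatorname{Lim}\big(\|v_{a+1}\|^2-\langle v_{a+2},v_a\rangle\big)\le0.$$
The norms of $v_a$, $v_{a+1}$ and $v_{a+2}$ have the same limit, and $\|v_{n+2}-v_n\|$ is nonincreasing. Therefore

$$\operatorname{Lim}\max_{n\in\mathcal I}\|v_{n+2}-v_n\|=0.\tag{3.17}$$

Let $n_0$ be the first even index in $\mathcal I$, and put $w=\operatorname{Lim}v_{n_0}$ and $w'=\operatorname{Lim}v_{n_0+1}$. The expansion used for (3.12), together with (3.17), gives
$$\|Gw-w'\|^2\le\|w'\|^2-\|w\|^2,\qquad\|Gw'-w\|^2\le\|w\|^2-\|w'\|^2.$$
Thus $w'=Gw$ and $G^2w=w$.

Now choose any even index $n$ in each window, and let $w''=\operatorname{Lim}v_n$. By (3.17) and demiclosedness, $w''\in\operatorname{Fix}(G^2)\cap H_1$. By (iii), $w''-w$ is orthogonal to $P$, hence to both $w''$ and $w$. So $w''=w$. In the same way, every choice of odd indices has limit $Gw$. Applying this to the indices that maximize $|\langle h,v_n-w\rangle|$ and $|\langle h,v_n-Gw\rangle|$, respectively, we get
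$$\operatorname{Lim}\sum\lambda_n\langle h,v_n\rangle=\frac{1+\theta}2\langle h,w\rangle+\frac{1-\theta}2\langle h,Gw\rangle,\qquad\theta=\operatorname{Lim}\sum(-1)^n\lambda_n.$$
By (i), $|\theta|\le\rho$. The right side is therefore nonpositive, by (3.16) at $w$ and at $Gw$. This contradicts (ii). □

**Remark 3.3.** Every threshold $\rho_*\in[0,1)$ occurs already in the plane. Take $A=\frac32I$, $u=0$, $\tilde x=(2\rho_*,-2)$ and $C=\tilde x+\{(c,s):|s|\le c\}$. Let $F_1(\tilde x+(c,s))=(0,s)$, $\nu_1=2$ and $F_2=0$. Then $G$ reflects $C$ in its axis and $h=(-\rho_*,1)$, so (3.16) reads $\rho\le\rho_*$. For instance, with $\beta_n=(1+\rho(-1)^n)/(n+2)$ and $0\le\rho<1$, scheme (1.2) converges exactly when $\rho\le\rho_*$.
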